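# A Short Proof of the Sign Criterion for the Regularity Radius of Interval Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kolev showed that the regularity radius of an interval matrix with nonsingular center is given by a single real generalized eigenvalue problem, provided two auxiliary linear interval systems have nonempty, bounded solution sets of constant sign. We give a short, self-contained proof. It consists of one bilinear identity for a Schur complement and the intermediate value theorem, and it needs no characterization of extremal matrices. The same argument proves the version in which only some of the signs are known. The signs need only be constant in the weak sense, and the eigenvalues need not be simple.

**Keywords:** interval matrices, regularity radius, sign conditions, Schur complement

**AMS subject classifications:** 65G40, 15A18

## 1 Introduction

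Let $A^c$ and $R=(r_{ij})\ge 0$ be real $n\times n$ matrices, $n\ge2$, with inequalities understood entrywise. Put

$$\boldsymbol B=[-R,R],\qquad \boldsymbol A(r)=\{A^c+rB: B\in\boldsymbol B\},\quad r\ge0. \tag{1.1}$$

The regularity radius of the interval matrix $\boldsymbol A=\boldsymbol A(1)$ is

$$r^*=\inf\{r\ge 0:\ \boldsymbol A(r)\text{ contains a singular matrix}\}. \tag{1.2}$$

We assume throughout that $A^c$ is nonsingular, since otherwise $r^*=0$.

Poljak and Rohn [8] expressed $1/r^*$ as a maximum over exponentially many real eigenvalue problems and proved that computing it is NP-hard. Bounds, tractable classes and algorithms are discussed in [3]. Kolev [5] found a checkable condition under which one eigenvalue problem suffices. From an upper bound on $r^*$ he forms two linear interval systems of order $n-1$. If their solutions have bounded enclosures with no component containing zero, and the relevant eigenvalues are simple, then the signs of the enclosures determine an extremal matrix [5, Theorem 3.2]. If only some signs are determined, so are the corresponding entries [5, Theorem 3.3]. The approach was later carried over to parametric matrices [6].

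The only proof of these two theorems known to us is that of [5]. It first describes an extremal matrix through the signs of its own left and right eigenvectors, relying on a vertex theorem of Rohn [9]. It then locates those eigenvectors in the enclosures. Earlier uses of eigenvector sign patterns include Deif [1] and Rohn and Deif [11].

The proof below omits the description of extremal matrices, and with it the vertex theorem and the simplicity assumption. We pair a right null vector of a nearest singular matrix with a left vector belonging to the *candidate* matrix. This gives the sign of a Schur complement at the candidate, and the intermediate value theorem finishes the proof.

The tools are classical. Testing singularity by one scalar function is standard in bifurcation computations [2]. Identity (3.7) is a Schur complement version of the formula for the difference of two inverses, which underlies the known bounds for inverse nonnegative and inverse stable interval matrices [7, 10]. Lemma 3.1 is a special case of a theorem of Jansson [4], and we prove it in full. Our contribution is to combine these tools into a direct proof of Kolev's theorems.

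Section 2 recalls the eigenvalue formulation, and Section 3 contains the proofs. Two examples follow in Section 4 and closing comments in Section 5.

## 2 Equivalent formulation

Put $A^0=-A^c$. By an *eigenvalue of $B$* we always mean a real $\mu$ such that

$$Bx=\mu A^0x\quad\text{for some }x\neq0. \tag{2.1}$$

Let $\rho(B)$ be the largest magnitude of such an eigenvalue, or $0$ if there is none, and let

$$\mu^*=\sup\{\rho(B):B\in\boldsymbol B\}. \tag{2.2}$$

For $t\ne0$, multiplying (2.1) by $t$ shows that

$$1/t\text{ is an eigenvalue of }B\iff A^c+tB\text{ is singular}. \tag{2.3}$$

Suppose that $\mu^*>0$. Since $\boldsymbol B=-\boldsymbol B$, we have $A^c+tB\in\boldsymbol A(r)$ whenever $B\in\boldsymbol B$ and $|t|\le r$. Hence $r^*$ is finite. By compactness the infimum (1.2) is attained, and it is positive because $A^c$ is nonsingular. By (2.3), the supremum (2.2) is attained as well, and

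$$\mu^*=1/r^*. \tag{2.4}$$

## 3 Determination of an extremal matrix

### 3.1 The linear interval systems

Fix an index $s$ and a number $\underline\mu$ with $0<\underline\mu\le\mu^*$. Put $\bar r=1/\underline\mu$, so that $r^*\le\bar r$. For $M\in\boldsymbol A(\bar r)$ consider the systems

$$x_s=1,\qquad (Mx)_i=0\quad(i\ne s), \tag{3.1a}$$

$$y_s=1,\qquad (y^TM)_j=0\quad(j\ne s). \tag{3.1b}$$

Each has $n-1$ unknowns. Their matrices are $C(M)$ and $C(M)^T$, where $C(M)$ is $M$ with row $s$ and column $s$ deleted. Let $X$ and $Y$ be the sets of all solutions of (3.1a) and (3.1b), respectively, as $M$ ranges over $\boldsymbol A(\bar r)$.

Since $B-\underline\mu A^0=\underline\mu(A^c+\bar rB)$, these are the interval systems (3.26a) and (3.29) of [5]. The outer or hull solutions $\boldsymbol x$ and $\boldsymbol y$ used there are interval vectors containing $X$ and $Y$.

**Assumption 3.1.** The set $X$ is nonempty and bounded.

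This holds under the hypotheses of [5]. There $X$ has a bounded enclosure, and $\underline\mu$ is an eigenvalue of some $B_0\in\boldsymbol B$ whose eigenvector, normalized by $x_s=1$, belongs to $X$.

**Lemma 3.1.** *Under Assumption 3.1, $C(M)$ is nonsingular for every $M\in\boldsymbol A(\bar r)$.*

*Proof:* Let $T$ be the nonempty set of those $M\in\boldsymbol A(\bar r)$ for which (3.1a) is solvable. It is closed: if $M_k\in T$ and $M_k\to M$, then the corresponding solutions are bounded, and a subsequence converges to a solution for $M$.

Moreover, $M\in T$ if and only if $C(M)$ is nonsingular, because a solvable singular system would put a whole line in $X$. So $T$ is also open in $\boldsymbol A(\bar r)$. As $\boldsymbol A(\bar r)$ is connected, $T=\boldsymbol A(\bar r)$. $\square$

Thus (3.1b) has a unique solution $y(M)\in Y$ for each $M\in\boldsymbol A(\bar r)$. With $e_s$ the $s$th unit vector, define the scalar $g(M)$ by

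$$y(M)^TM=g(M)\,e_s^T. \tag{3.2}$$

This is the Schur complement of $C(M)$ in $M$. Both $y(M)$ and $g(M)$ are continuous by Cramer's rule, and (3.2) shows that

$$g(M)=0\ \Longrightarrow\ M\text{ is singular}. \tag{3.3}$$

In particular $g(A^c)\ne0$, and we choose $\sigma\in\{-1,1\}$ so that

$$\sigma g(A^c)<0. \tag{3.4}$$

### 3.2 Main results

We say that the position $(i,j)$ *has sign* $\varepsilon_{ij}\in\{-1,1\}$ if

$$\varepsilon_{ij}\,y_ix_j\ge0\qquad\text{for all }x\in X,\ y\in Y. \tag{3.5}$$

If $0\notin\boldsymbol y_i\boldsymbol x_j$ for enclosures $\boldsymbol x\supseteq X$ and $\boldsymbol y\supseteq Y$, then (3.5) holds strictly, with $\varepsilon_{ij}$ the sign of the interval $\boldsymbol y_i\boldsymbol x_j$. The next theorem therefore contains [5, Theorem 3.2].

**Theorem 3.1.** *Let Assumption 3.1 hold, and let every position $(i,j)$ have a sign $\varepsilon_{ij}$. Then the matrix*

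$$B^*=(\varepsilon_{ij}r_{ij}) \tag{3.6}$$

*has the eigenvalue $\sigma\mu^*$. Consequently $\mu^*=\rho(B^*)$ and $r^*=1/\rho(B^*)$.*

*Proof:* Put $t=\sigma r^*$. Since $\boldsymbol B=-\boldsymbol B$, there is a $B=(b_{ij})\in\boldsymbol B$ for which $M=A^c+tB$ is singular. Take $x\ne0$ with $Mx=0$. Then $x_s\neq0$, because $C(M)$ is nonsingular. Scale $x$ so that $x_s=1$, which gives $x\in X$.

Let $M^*=A^c+tB^*$ and $y=y(M^*)\in Y$. By (3.2), the equation $Mx=0$ and (3.5),

$$g(M^*)=y^TM^*x=y^T(M^*-M)x=t\sum_{i,j}(r_{ij}-\varepsilon_{ij}b_{ij})\,|y_ix_j|. \tag{3.7}$$

Every term of the sum is nonnegative, so $\sigma g(M^*)\ge0$. On the other hand $\sigma g(A^c)<0$. By the intermediate value theorem,

$$g(A^c+\theta tB^*)=0\qquad\text{for some }\theta\in(0,1].$$

By (3.3), $A^c+\theta tB^*$ is a singular member of $\boldsymbol A(\theta r^*)$, so the minimality of $r^*$ forces $\theta=1$. Hence $M^*$ is singular, and $1/t=\sigma\mu^*$ is an eigenvalue of $B^*$ by (2.3). $\square$

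We now suppose that only some positions have a sign. A matrix $B\in\boldsymbol B$ attains the maximum in (2.2) exactly when $B$ or $-B$ has the eigenvalue $\sigma\mu^*$, so it suffices to describe matrices with that eigenvalue.

**Theorem 3.2.** *Let Assumption 3.1 hold, and let each position $(i,j)$ in a set $P$ have a sign $\varepsilon_{ij}$. Let $B\in\boldsymbol B$ have the eigenvalue $\sigma\mu^*$, and form $B^*$ from $B$ by replacing $b_{ij}$ with $\varepsilon_{ij}r_{ij}$ for $(i,j)\in P$. Then $B^*$ also has the eigenvalue $\sigma\mu^*$. If (3.5) is strict for all $(i,j)\in P$, then $B^*=B$.*

*Proof:* By (2.3), $A^c+\sigma r^*B$ is singular, so the preceding proof can be run with this $B$ and this $B^*$. Since $B^*-B$ vanishes outside $P$, the sum in (3.7) extends only over $P$, and nothing else changes.

That proof ends with $\theta=1$, that is, with $g(M^*)=0$. Hence every term of the sum vanishes. In the strict case $y_ix_j\ne0$ on $P$, and so $b_{ij}=\varepsilon_{ij}r_{ij}$ there. $\square$

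Taking $P=I_1\times J_1$, where $0\notin\boldsymbol y_i\boldsymbol x_j$ for $i\in I_1$ and $j\in J_1$, gives [5, Theorem 3.3].

**Remark 3.1.** Replacing $B^*$ by $-B^*$ does not change $\rho(B^*)$, so the results above do not depend on a sign convention for $y$. We check that the convention of [5] makes the extremal eigenvalue positive.

In [5], $\underline\mu=\rho(B_0)$ is an eigenvalue of $B_0\in\boldsymbol B$, with right and left eigenvectors $x$ and $y$ satisfying $x_s=y_s=1$. The left vectors are multiplied by the sign of $\gamma=y^TA^0x\ne0$. For $0\le\tau<\bar r$ the matrix $M_\tau=A^c+\tau B_0$ is nonsingular, so (3.3), (3.4) and continuity give

$$0>\sigma g(M_\tau)=\sigma\, y(M_\tau)^TM_\tau x=(\tau\underline\mu-1)\,\sigma\, y(M_\tau)^TA^0x.$$

Thus $\sigma\,y(M_\tau)^TA^0x>0$. Letting $\tau\to\bar r$ gives $\sigma\gamma\ge0$, so $\operatorname{sgn}\gamma=\sigma$. The convention therefore produces $\sigma B^*$, which has the eigenvalue $+\mu^*$.

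## 4 Examples

In both examples $s=1$ and $\underline\mu=1$.

**Example 1.** Let

$$A^c=\begin{pmatrix}3&2\\2&3\end{pmatrix},\qquad R=\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

The matrix $B_0=-I$ has the eigenvalue $1$, so $\underline\mu\le\mu^*$. Systems (3.1) give $X=Y=\{1\}\times[-3/2,-1/4]$. Hence

$$B^*=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad \det(A^c+tB^*)=5+10t.$$

Theorem 3.1 yields $r^*=1/2$. The extremal eigenvalue is $-2$, in agreement with $g(A^c)=5/3$ and $\sigma=-1$.

**Example 2.** Let

$$A^c=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad R=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Since $\det(A^c-tR)=-(1-t)^2$, the matrix $-R$ has the double eigenvalue $1$. Here $X=Y=\{1\}\times[-2,0]$, so (3.5) holds with $\varepsilon_{11}=\varepsilon_{22}=1$ and $\varepsilon_{12}=\varepsilon_{21}=-1$. Theorem 3.1 gives $B^*=-R$ and $r^*=1$. This case lies outside [5, Theorem 3.2], because the extremal eigenvalue is not simple and the enclosures contain zero.

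## 5 Concluding remarks

Under Assumption 3.1, both the complete and the partial sign criterion follow from identity (3.7) and the intermediate value theorem. If the method used to enclose $X$ already certifies that every $C(M)$ is nonsingular, even Lemma 3.1 can be omitted.

The extremal eigenvalue may be algebraically multiple, as in Example 2, although Lemma 3.1 shows that its eigenspace is one-dimensional. Our results concern the criterion for a given pair $(A^c,R)$. We have not examined the iterative updating of the center and radius in [5], or the running time of the resulting algorithms.
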